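\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Rs}{\mathfrak{R}^{*}}
\newcommand{\Rh}{\mathfrak{R}_{\mathsf{HU}}}
\newcommand{\Rc}{\mathfrak{R}_{\mathsf{cut}}}
\newcommand{\Rl}{\mathfrak{R}_{\lambda}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{An Entropy Formula for the Capacity Region of Individual Key Rates in Vector Linear Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vector linear secure aggregation, a server computes prescribed linear combinations of the inputs of $K$ users over $\FF_q$, while $N$ other combinations stay secret. Hu and Ulukus gave a polyhedral achievable region for the individual key rates. We characterize the capacity region of every instance by a multi-letter entropy formula, and attain it at the minimum communication and total key rates. For $N=1$ and odd $q$, we show that the Hu--Ulukus region is the capacity region exactly when a certain three-user configuration is absent. If this configuration is present and $q$ is prime, the capacity region is not a polyhedron. For $K\ge3$, the worst-case ratio, over all fields and instances, between the Hu--Ulukus sum key rate and the optimum is exactly $\lfloor (K+1)^2/4\rfloor/K$. In the three-user problem that Yuan and Sun left open between $1/2$ and $2/3$, the optimal rate lies between $6/11$ and $0.565$. Finally, for every fixed $q$ and $N=2$, membership in the capacity region is undecidable.
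\end{abstract}

\section{Introduction}
Secure aggregation lets a server combine the data of many users, as in federated learning, without seeing the data. When the server may learn only the sum of $K$ inputs, Zhao and Sun \cite{ZS} showed that each user needs one key symbol per input symbol. Yuan and Sun \cite{YS} introduced the vector linear version, in which the server computes $\bF\bW$ from the stacked inputs $\bW$ and only $\bG\bW$ is protected. They found the optimal communication and total key rates. They left the individual key rates open, even for one example with three users.

Hu and Ulukus \cite{HU} proved that one key symbol for each user in a set $\cI$ suffices whenever $\cI$ satisfies a rank-increment condition. Time sharing then gives a polyhedron, whose vertices they showed to be corner points of the capacity region. To our knowledge, this is the largest achievable region previously known.

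We characterize the whole capacity region. Any random matrix annihilated by $\bF$ can be turned into a perfectly secure scheme, with key rates given by ratios of entropies, and no scheme does better (Theorem~\ref{thm:cap}). The formula is multi-letter, but it has concrete consequences. It reveals a non-polyhedral region for three users (Theorem~\ref{thm:three}). It decides when the Hu--Ulukus region is optimal, for one protected combination and odd $q$ (Theorem~\ref{thm:tight}). It also gives the exact worst-case loss of that region in sum rate (Theorem~\ref{thm:gap}). Theorem~\ref{thm:undec} shows that the formula cannot be replaced, for all instances, by a description in which membership is decidable.

The formula links key rates to the sum--difference problem of Katz and Tao \cite{KT}. The passage between cardinalities and entropies in that problem is due to Ruzsa; see \cite{Lemm,GR}. We borrow that idea, and two distributions found by Ruzsa and Lemm \cite{Lemm}. The closest capacity result is Sun's study \cite{Sun} of distributed linear computation without security, where a cross-ratio $\lambda$ governs a three-user instance. Theorem~\ref{thm:three}(a) is the analogue of his result for $\lambda$ outside the prime field. The two problems do differ: for $\lambda=-1$ and odd $q$, time sharing is optimal in his zero-error model and is not optimal here. Our undecidability proof starts from the word problem used by K\"uhne and Yashfe \cite{KY,Yashfe} for approximate matroid representations.

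\textit{Notation:} We write $[K]=\{1,\ldots,K\}$, and $p$ for the characteristic of $\FF_q$. Entropies and logarithms are to base $q$ unless stated otherwise. The matrix $\bF_{\cI}$ consists of the columns of $\bF$ indexed by $\cI$, and $[\bF;\bG]$ is a row stack. The $k$th row of $\bU$ is $U_k$.

\section{Problem Statement}
\subsection{System Model}
We use the model of \cite{YS,HU}. An instance consists of $\bF\in\FF_q^{M\times K}$ and $\bG\in\FF_q^{N\times K}$, where $N\ge1$, $\rank[\bF;\bG]=M+N$, and $\bF$ has no zero column. The input $\bW=[W_1;\ldots;W_K]$ is uniform on $\FF_q^{K\times L}$. User $k$ knows $W_k$ and a key $Z_k\in\FF_q^{L_k}$. The keys are arbitrary functions of a source key of $L_\Sigma$ symbols, which is independent of $\bW$.

\subsection{Communication Process}
User $k$ sends $X_k=f_k(W_k,Z_k)\in\FF_q^{L_X}$, where $f_k$ need not be linear. Correctness and security require
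\begin{align}
H(\bF\bW|X_{[K]})=0,\qquad I(\bG\bW;X_{[K]}|\bF\bW)=0.
\end{align}

\subsection{Communication and Key Rates}
The minimum of $L_X/L$ is $1$, and that of $L_\Sigma/L$ is $N$ \cite{YS}. The \textit{capacity region} $\Rs$ is the closure of the set of tuples $R=(L_1/L,\ldots,L_K/L)$ of correct and secure schemes. Put
\begin{align}
\rho(\cI)=\rank[\bF_\cI;\bG_\cI]-\rank\bF_\cI=\dim(\bG_\cI\ker\bF_\cI).
\end{align}
The \textit{rank-increment condition} is $\rho(\cI)=N$, and the achievable region of \cite[Theorem 1]{HU} is
\begin{align}
\Rh=\mathsf{conv}\bigcup_{\rho(\cI)=N}\{R\in\mathbb{R}_+^K: R_k\ge1,\ \forall k\in\cI\}.
\end{align}
The \textit{cut-set region} $\Rc$ consists of the $R\in\mathbb{R}_+^K$ with
\begin{align}
\sum_{k\notin\cI}R_k\ge N-\rho(\cI),\quad\forall\cI\subseteq[K].\label{eq:cut}
\end{align}

\section{Main Results}
For a random matrix $\bU\in\FF_q^{K\times n}$, define
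\begin{align}
\mu(\bU)=\min_{\mathbf{0}\ne\bQ\in\FF_q^{N\times N}}\frac{H(\bQ\bG\bU)}{\rank\bQ}.
\end{align}
For $N=1$, this is simply $H(\bG\bU)$.

\begin{theorem}\label{thm:cap}
For every instance, $\Rs$ is the closure of
\begin{align}
\bigcup_{n,\bU}\Big\{R: R_k\ge\frac{H(U_k)}{\mu(\bU)},\ \forall k\in[K]\Big\},\label{eq:cap}
\end{align}
where $n\ge1$ and $\bU$ ranges over the random $K\times n$ matrices with $\bF\bU=\mathbf{0}$ and $\mu(\bU)>0$. The region is unchanged if we require $L_X=L$ and $L_\Sigma=NL$. Moreover, $\Rs\subseteq\Rc$.
\end{theorem}

Achievability is proved in Section~\ref{sec:achi}, and the converse in Appendix~\ref{app:cap}.

\begin{remark}
Taking $n=1$ and $\bU$ uniform on the vectors of $\ker\bF$ supported on $\cI$, where $\rho(\cI)=N$, recovers the vertices of $\Rh$.
\end{remark}

For $\lambda\in\FF_q\setminus\{0,1\}$, let $\Rl$ be the capacity region of the instance $\bF=[1\ {-1}\ \ 1]$, $\bG=[1\ \ 0\ \ \lambda]$. Here every point of $\Rh$ has $R_1+R_2+R_3\ge2$.

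\begin{theorem}\label{thm:three}
Every $\Rl$ contains $(r,r,r)$, where $r=1-\frac23\log_32<0.58$. Furthermore:

(a) If $\lambda\notin\FF_p$, then $\Rl=\{R\in\mathbb{R}_+^3:R_i+R_j\ge1,\ \forall i\ne j\}$.

(b) If $\lambda\in\FF_p$, then $\Rl$ is not a polyhedron.
\end{theorem}

The proof is in Appendix~\ref{app:three}. This instance can occur inside a larger one. A \textit{triangle} consists of three users $i,j,k$ and a set $\mathcal{C}$ of other users such that, for all $\mathcal{S}\subseteq\{i,j,k\}$,
\begin{align}
\rho(\mathcal{C}\cup\mathcal{S})=\begin{cases}N-1,&|\mathcal{S}|\le1,\\ N,&|\mathcal{S}|\ge2.\end{cases}\label{eq:tri}
\end{align}

\begin{theorem}\label{thm:tight}
(a) If an instance has a triangle, then $\Rh\subsetneq\Rs$. If in addition $q$ is prime, then $\Rs$ is not a polyhedron.

(b) If $N=1$, $q$ is odd, and there is no triangle, then $\Rh=\Rs=\Rc$.
\end{theorem}

The proof is in Appendix~\ref{app:tight}.

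\begin{remark}
For $N=1$ and an odd prime $q$, four properties are therefore equivalent: $\Rs=\Rh$; $\Rs=\Rc$; $\Rs$ is a polyhedron; there is no triangle.
\end{remark}

We next measure the improvement. Let $\sigma_{\mathsf{HU}}$ and $\sigma^*$ be the minima of $\sum_kR_k$ over $\Rh$ and $\Rs$. Call a scheme \textit{linear} if its source key is uniform and its key maps and encoders are $\FF_q$-linear.

\begin{theorem}\label{thm:gap}
Every instance with $K\ge3$ satisfies
\begin{align}
\frac{\sigma_{\mathsf{HU}}}{\sigma^*}\le\frac1K\Big\lfloor\frac{(K+1)^2}{4}\Big\rfloor.\label{eq:gap}
\end{align}

(a) For each $K\ge3$, instances with $N=1$ attain this bound over a suitable extension field, and approach it over $\FF_p$ as $p\to\infty$. In these instances, no linear scheme of any block length has sum rate below $\sigma_{\mathsf{HU}}$.

(b) Over $\FF_2$, there are instances with $N=1$, $K\to\infty$, and $\sigma_{\mathsf{HU}}/\sigma^*=\Omega(K)$.
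\end{theorem}

The proof is in Appendix~\ref{app:gap}.

\begin{remark}
A triangle yields an element $\lambda\notin\{0,1\}$ (Appendix~\ref{app:tight}), so none exists over $\FF_2$. By Theorem~\ref{thm:gap}(b), the hypothesis on $q$ in Theorem~\ref{thm:tight}(b) cannot be dropped.
\end{remark}

\begin{theorem}\label{thm:undec}
Fix any $q$. No algorithm decides, given an instance with $N=2$ and arbitrary $K$, whether $(\frac13,\ldots,\frac13)\in\Rs$.
\end{theorem}

The proof is in Appendix~\ref{app:undec}.

\section{Illustrative Examples}
\begin{example}
Over $\FF_3$, let $\bF=[1\ 1\ 1]$ and $\bG=[0\ 1\ 2]$. Choose a user $j$ uniformly, give user $k$ the bit $Z_k$ indicating whether $k=j$, and let $X_k=W_k+Z_k$. The server outputs $X_1+X_2+X_3-1$, while the protected symbol is masked by the uniform symbol $j-1$. Each key has rate $\log_32\approx0.631$, below the best symmetric rate $2/3$ in $\Rh$. Block coding through Theorem~\ref{thm:cap} lowers the rate to $r\approx0.579$.
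\end{example}

\begin{example}
Yuan and Sun \cite[Section 6]{YS} ask for the least symmetric rate $R_Z$ when $\bF=[1\ 1\ 1]$ and $\bG=[1\ 2\ 3]$ over $\FF_5$. They prove $1/2\le R_Z\le2/3$, and $\Rh$ also gives $2/3$. Neither bound is tight:
\begin{align}
0.545<6/11\le R_Z<0.565.
\end{align}
Indeed, $\bF\bU=\mathbf{0}$ gives $U_2=-(U_3+U_1)$ and $\bG\bU=U_3-U_1$. Following \cite{Lemm}, let $(U_3,U_1)$ equal $(0,1),(1,0),(1,1),(2,0)$ with probabilities $0.113$, $0.387$, $0.387$, $0.113$. Each $H(U_k)$ is at most one bit. The four differences are distinct in $\FF_5$, so $H(\bG\bU)>1.77$ bits, and Theorem~\ref{thm:cap} gives the upper bound.

Katz and Tao \cite{KT} proved that a set of pairs $(a,b)$ in an abelian group, on which each of $a$, $b$, $a+b$ takes at most $m$ values, has at most $m^{11/6}$ differences $a-b$. With (\ref{eq:mask}) below, this gives the lower bound. The same reasoning shows that $1/R_Z$ is exactly the best such exponent for vector spaces over $\FF_5$. We do not determine that number; see \cite{Far} for recent work on the Katz--Tao exponent.
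\end{example}

\begin{example}
Example 1 of \cite{HU} has $q=3$, $\bF=[1\ 1\ 1]$ and $\bG=[1\ 0\ 1]$. Since $\rho(\{1,3\})=0$, there is no triangle, and the region found there is the capacity region. Example 2 of \cite{HU} has $q=7$, $K=6$ and $N=2$. There, users $2,4,6$ and $\mathcal{C}=\{1,5\}$ form a triangle. Its capacity region is thus larger than $\Rh$ and is not a polyhedron.
\end{example}

\section{Achievability Proof}\label{sec:achi}
\subsection{A Framework Based on Mask Sets}
A \textit{mask set} of length $L$ is a set $\Gamma\subseteq\FF_q^{K\times L}$ with $\bF\Gamma=\{\mathbf{0}\}$ and $\bG\Gamma=\FF_q^{N\times L}$. Let $\Gamma_k$ be the set of $k$th rows of its members. The encoding matrices of \cite{HU} correspond to subspaces $\Gamma$ with $L=1$.

\begin{lemma}\label{lem:scheme}
Every mask set gives a correct and secure scheme with $L_X=L$, $L_\Sigma=NL$ and $L_k=\lceil\log|\Gamma_k|\rceil$.
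\end{lemma}
\begin{proof}
For each $D\in\FF_q^{N\times L}$, fix $u(D)\in\Gamma$ with $\bG u(D)=D$. Use a uniform $D$ as the source key, and let $Z_k$ be the index in $\Gamma_k$ of the $k$th row of $u(D)$. The users send the rows of $\mathbf{X}=\bW+u(D)$, so $\bF\mathbf{X}=\bF\bW$. For any $x$ and $g$, the event $\{\mathbf{X}=x,\ \bG\bW=g\}$ holds for exactly one pair $(D,\bW)$, namely $D=\bG x-g$ and $\bW=x-u(D)$. Hence $\mathbf{X}$ and $\bG\bW$ are independent. Security follows because $\bF\bW$ is a function of $\mathbf{X}$.
\end{proof}

\subsection{Design of the Mask Set}
Fix $\bU$ as in (\ref{eq:cap}) and $0<\eta<\mu=\mu(\bU)$. We take a typical set, hash it, and complete it by translates.

Let $\bU^t\in\FF_q^{K\times nt}$ consist of $t$ independent copies of $\bU$. Let $\mathcal{T}$ be the set of $u$ in its support such that, for all $k$ and all $\bQ\ne\mathbf{0}$,
\begin{align}
\Pr(U^t_k=u_k)&\ge q^{-t(H(U_k)+\eta)},\\
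\Pr(\bQ\bG\bU^t=\bQ\bG u)&\le q^{-t(H(\bQ\bG\bU)-\eta)}.\label{eq:typ}
\end{align}
For large $t$, the law of large numbers gives $\Pr(\bU^t\in\mathcal{T})\ge1/2$. Put $L=\lfloor t(\mu-\eta)\rfloor$.

Let $\mathbf{V},\mathbf{V}'$ be independent copies of $\bU^t$ conditioned on $\mathcal{T}$, and let $\Delta=\bG(\mathbf{V}-\mathbf{V}')$. By (\ref{eq:typ}), each value of $\bQ\bG\mathbf{V}$ has probability at most $2q^{-L\rank\bQ}$. So a given $b$-dimensional subspace of $\FF_q^N$ is the left kernel of $\Delta$ with probability at most $2q^{-bL}$. For an independent uniform $\Phi\in\FF_q^{nt\times L}$, summing over the possible kernels gives
\begin{align}
\Pr(\Delta\Phi=\mathbf{0})=\mathbb{E}\,q^{-L\rank\Delta}\le c\,q^{-NL},
\end{align}
where $c$ is twice the number of subspaces of $\FF_q^N$. Fix a $\Phi$ for which this bound holds. Then $\bG\mathbf{V}\Phi$ has collision probability at most $cq^{-NL}$, so $|\bG\mathcal{T}\Phi|\ge q^{NL}/c$.

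Take $m=\lfloor cNL\ln q\rfloor+1$ independent uniform translates of $\bG\mathcal{T}\Phi$. On average they miss at most $q^{NL}e^{-m/c}<1$ points, so some choice covers $\FF_q^{N\times L}$. Since $[\bF;\bG]$ has full row rank, the shifts can be written as $\bG v_j$ with $\bF v_j=\mathbf{0}$. Thus $\Gamma=\bigcup_{j=1}^m(\mathcal{T}\Phi+v_j)$ is a mask set, and
\begin{align}
\log|\Gamma_k|\le t(H(U_k)+\eta)+\log m.
\end{align}
Apply Lemma~\ref{lem:scheme}, and let $t\to\infty$ and then $\eta\to0$. Padding the keys gives all larger rates. This proves achievability in Theorem~\ref{thm:cap}.

\appendix

\subsection{Converse Proof of Theorem~\ref{thm:cap}}\label{app:cap}
Consider any correct and secure scheme. Fix a value $x$ of $X_{[K]}$ of positive probability, and let $\Omega$ be the support of $\bW$ given $x$. By correctness, $\bF$ is constant on $\Omega$. Since $\bG\bW$ is independent of $\bF\bW$, security makes it independent of $X_{[K]}$. Hence $\bG\Omega=\FF_q^{N\times L}$, and $\Gamma=\Omega-w$ is a mask set for any $w\in\Omega$.

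For each possible key value $z$, the map $f_k(\cdot,z)$ is injective. Otherwise, under some possible key tuple, two inputs differing only in row $k$ would give the same messages. This contradicts correctness, as column $k$ of $\bF$ is nonzero. So each key value is compatible with $x_k$ for at most one value of $W_k$, and $|\Gamma_k|\le q^{L_k}$.

Take $\bU=u(D)$ as in Lemma~\ref{lem:scheme}. Then $\mu(\bU)=L$ and $H(U_k)\le L_k$, which proves the converse. Concatenating mask sets removes the rounding in Lemma~\ref{lem:scheme}. So we have also shown that $R\in\Rs$ if and only if, for every $\epsilon>0$, some mask set satisfies
\begin{align}
\log|\Gamma_k|\le(R_k+\epsilon)L,\quad\forall k\in[K].\label{eq:mask}
\end{align}

Finally, members of $\Gamma$ that agree in all rows outside $\cI$ have at most $q^{\rho(\cI)L}$ images under $\bG$. Hence $q^{NL}\le q^{\rho(\cI)L}\prod_{k\notin\cI}|\Gamma_k|$, which gives (\ref{eq:cut}).

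\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}
By Theorem~\ref{thm:cap}, $\Rl$ is the closure of the set of tuples dominating some
\begin{align}
\frac{(H(A),H(B),H(S))}{H(A+\lambda S)},\qquad S=B-A,\label{eq:three}
\end{align}
where $A,B\in\FF_q^n$ are random. Ruzsa's choice of $(A,B)$ uniform on $\{(0,0),(0,1),(1,1)\}$ gives $(r,r,r)$.

If $\lambda\notin\FF_p$, independent uniform $A,S\in\FF_p$ give $(\frac12,\frac12,\frac12)$. The region in (a) is $\Rc$, and its other vertices are the permutations of $(1,1,0)$, which lie in $\Rh$. Time sharing proves (a).

For (b) we need a family of converse bounds. The choice of scale in the next proof is modeled on the asymmetric Balog--Szemer\'edi--Gowers theorem \cite[Section 2.6]{TV}.

\begin{lemma}\label{lem:walk}
Let $A,B$ be random elements of a finite abelian group, $S=B-A$, and $\delta=I(A;S)+I(B;S)$. For all integers $\lambda,J\ge1$,
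\begin{align}
H(A+\lambda S)\le(1+2\lambda/J)H(A)+3\lambda2^J\delta.
\end{align}
\end{lemma}
\begin{proof}
Consider the walk $A_0,B_0,A_1,B_1,\ldots$ that starts from $P_A$ and alternately applies $P_{B|A}$ and $P_{A|B}$. The chain $(A_m)$ is stationary and reversible. Thus $h_m=H(A_m|A_0)$ is nondecreasing and at most $H(A)$.

Each increment of the walk has entropy $H(S)$. Given the past, its entropy is alternately $H(S)-I(A;S)$ and $H(S)-I(B;S)$. So in a segment of at most $2m$ steps, the increments jointly have mutual information at most $m\delta$ with the starting point. If the segment runs from $P$ to $P'$, then
\begin{align}
I(P;P'-P)=H(P'-P)-H(P'|P)\le m\delta.\label{eq:seg}
\end{align}

Fix $m\ge1$. Given $(A,B)$, draw $V_0,\ldots,V_\lambda$ independently from the law of $A_m$ given $A_0=A$. Then $(V_0,V_1)$ has the law of $(A_0,A_{2m})$, and $(B,V_1)$ has that of $(B_0,A_{m+1})$. Also $H(A_{m+1}|B_0)\le h_{m+1}\le h_{2m}$. With $\theta=h_{2m}-h_m+2m\delta$, (\ref{eq:seg}) gives
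\begin{align}
H(V_0-V_1)\le h_m+\theta,\quad H(B-V_1)\le h_m+\theta.\label{eq:theta}
\end{align}
Define $T=(V_0-A)-\sum_{i=1}^\lambda(V_i-A)$ and
\begin{align}
E=V_0+\sum_{i=1}^\lambda(B-V_i)=A+\lambda S+T.
\end{align}
By conditional independence and (\ref{eq:theta}),
\begin{align}
I(E;A,B)&\le I(V_0;A,B)+\lambda I(B-V_1;A,B)\notag\\
&\le H(A)-h_m+\lambda\theta.\label{eq:up}
\end{align}
Conditional independence and (\ref{eq:seg}) likewise give $I(T;A,B)=I(T;A)\le(\lambda+1)m\delta$. Therefore
\begin{align}
H(E)\ge H(E|T)\ge H(A+\lambda S)-(\lambda+1)m\delta.\label{eq:low}
\end{align}
For independent $Y_0,Y_1,Y_2$, the Kaimanovich--Vershik inequality \cite[Lemma A.1]{GGMT1} states that $H(Y_0+Y_1+Y_2)-H(Y_0+Y_1)\le H(Y_0+Y_2)-H(Y_0)$. Applying it repeatedly, conditionally on $A$, yields
\begin{align}
H(E|A,B)&=H(V_0-V_1-\cdots-V_\lambda|A)\notag\\
&\le h_m+\lambda\big(H(V_0-V_1|A)-h_m\big)\notag\\
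&\le h_m+\lambda\theta.\label{eq:kv}
\end{align}
Combining (\ref{eq:up})--(\ref{eq:kv}),
\begin{align*}
H(A+\lambda S)\le H(A)+2\lambda(h_{2m}-h_m)+6\lambda m\delta.
\end{align*}
By telescoping, some $m\in\{1,2,4,\ldots,2^{J-1}\}$ has $h_{2m}-h_m\le H(A)/J$. This proves the lemma.
\end{proof}

Now let $\lambda\in\FF_p$, viewed as an integer between $2$ and $p-1$. Put
\begin{align}
\gamma(R)=(R_1+R_3-1)+(R_2+R_3-1).
\end{align}
Both brackets are nonnegative on $\Rl$ by (\ref{eq:cut}). Since $\delta\le H(A)+H(B)+2H(S)-2H(A+\lambda S)$, Lemma~\ref{lem:walk} and (\ref{eq:three}) show that every $R\in\Rl$ satisfies
\begin{align}
(1+2\lambda/J)R_1+3\lambda2^J\gamma(R)\ge1,\quad\forall J\ge1.
\end{align}
If $\gamma(R)=0$, letting $J\to\infty$ gives $R_1\ge1$, and hence $R_3=0$.

Suppose $\Rl$ were a polyhedron. It would be the convex hull of finitely many points plus $\mathbb{R}_+^3$. Some constant $C\ge1$ would then satisfy $R_3\le C\gamma(R)$ at these points, and hence on all of $\Rl$.

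To refute this, choose $i\in[n]$ uniformly, where $n\ge2$. Let $S$ be the $i$th unit vector, and let $A$ be uniform on the vectors in $\{0,1\}^n$ whose $i$th entry is $0$. Then $A,B\in\{0,1\}^n$. The vector $A+\lambda S$ determines $(A,S)$, because only its $i$th entry lies outside $\{0,1\}$. So $\Rl$ contains
\begin{align}
R=\frac{(n,\,n,\,\log_2n)}{n-1+\log_2n}.
\end{align}
Here $R_3/\gamma(R)=\frac12\log_2n$ is unbounded, which proves (b).

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
\textit{Part (a).} Let $\mathcal{D}$ be the set of users outside $\mathcal{C}\cup\{i,j,k\}$, and let $\mathcal{V}$ be the space of vectors in $\ker\bF$ that vanish on $\mathcal{D}$. Regard the coordinates $z_l$ and the rows of $\bG$ as linear forms on $\mathcal{V}$. The latter span a space $\mathcal{G}$ of dimension $N$. For $\mathcal{S}\subseteq\{i,j,k\}$, restricting $\mathcal{G}$ to the common kernel of the $z_l$, $l\in\mathcal{S}$, shows that
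\begin{align*}
\dim(\mathcal{G}\cap\mathrm{span}\{z_l\}_{l\in\mathcal{S}})=N-\rho(\mathcal{C}\cup(\{i,j,k\}\setminus\mathcal{S})).
\end{align*}
By (\ref{eq:tri}), $\mathcal{G}\cap\mathrm{span}\{z_i,z_j,z_k\}$ is spanned by one form $g$, which lies in the span of any two of $z_i,z_j,z_k$ but of no single one. These four forms are thus pairwise independent and span a plane. After rescaling, $z_j=z_i+z_k$ and $g=z_i+\lambda z_k$ with $\lambda\notin\{0,1\}$.

Let $\mathfrak{P}$ be the projection of $\{R\in\Rs:R_l=0,\ \forall l\in\mathcal{D}\}$ to the coordinates $i,j,k$. We show that its closure is $\Rl$.

Extend $g$ to a basis $g,g_2,\ldots,g_N$ of $\mathcal{G}$. The forms $z_i,z_k,g_2,\ldots,g_N$ are independent. So, given $(A,S)$ as in (\ref{eq:three}), we can choose $\bU$ with columns in $\mathcal{V}$ such that $z_i(\bU)=A$, $z_k(\bU)=S$, and $(g_2(\bU),\ldots,g_N(\bU))$ is uniform and independent of $(A,S)$. A $b$-dimensional subspace of $\mathcal{G}$, evaluated at $\bU$, has entropy $(b-1)n+H(A+\lambda S)$ if it contains $g$, and $bn$ otherwise. Hence $\mu(\bU)=H(A+\lambda S)$, and the point (\ref{eq:three}) lies in $\mathfrak{P}$.

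Conversely, let $R\in\Rs$ vanish on $\mathcal{D}$, and take a mask set satisfying (\ref{eq:mask}). Partition it by the rows in $\mathcal{D}$. On some class, $g$ takes at least $q^{(1-K\epsilon)L}$ values. Subtract one member from this class, so that all columns lie in $\mathcal{V}$, and keep one member for each value of $g$. The uniform distribution on the result shows that $(R_i+\epsilon,R_j+\epsilon,R_k+\epsilon)/(1-K\epsilon)\in\Rl$. Now let $\epsilon\to0$.

Every point of $\Rh$ vanishing on $\mathcal{D}$ has $R_i+R_j+R_k\ge2>3r$. So Theorem~\ref{thm:three} gives $\Rh\ne\Rs$. If $\Rs$ is a polyhedron, then so is $\mathfrak{P}$, which is then closed and equal to $\Rl$. For prime $q$, this contradicts Theorem~\ref{thm:three}(b).

\textit{Part (b).} We use three classical facts about matroids.
\begin{enumerate}
\item Every element of a connected nonbinary matroid belongs to a $U_{2,4}$ minor \cite{Bixby}.
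\item A binary matroid representable in odd characteristic is regular (Tutte; see \cite[Section 6.6]{Oxley}).
\item Let $e$ be a non-loop element of a regular matroid, and give the other elements nonnegative capacities. The maximum weight of a fractional packing of circuits through $e$ equals the minimum capacity of $C^*\setminus\{e\}$ over cocircuits $C^*\ni e$ \cite{Minty,Seymour}.
\end{enumerate}

Form the matroid of the columns of $[\bF;\bG]$ and one more column $(0,\ldots,0,1)^T$, labeled $0$. Then $\rho(\cI)=1$ exactly when $\cI$ spans element $0$. A $U_{2,4}$ minor on $\{0,i,j,k\}$, with contracted set $\mathcal{C}$, would be a triangle. By facts 1 and 2, the component containing $0$ is regular.

Let $R\in\Rc$, and use the $R_k$ as capacities. The complement of a cocircuit through $0$ does not span $0$, so the cocircuit has capacity at least $1$ by (\ref{eq:cut}). By fact 3, the circuits $C\ni0$ have weights $\alpha_C\ge0$ with $\sum_C\alpha_C=1$ and $\sum_{C\ni k}\alpha_C\le R_k$ for all $k\in[K]$. Each $C\setminus\{0\}$ satisfies the rank-increment condition, so $R\in\Rh$. Thus $\Rc\subseteq\Rh\subseteq\Rs\subseteq\Rc$.

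\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
We have $\sigma_{\mathsf{HU}}=\tau$, the least size of a set with $\rho(\cI)=N$. By (\ref{eq:cut}), any $K-\tau+1$ users have total rate at least $1$. Averaging gives $\sigma^*\ge K/(K-\tau+1)$, and (\ref{eq:gap}) follows.

\textit{Part (a).} Subfields and short integer intervals are used below as in the repair of Reed--Solomon codes \cite{GW,CT}. Put $d=\lfloor(K+1)/2\rfloor$, and take distinct $a_0,\ldots,a_K\in\FF_q$. Let $\ker\bF$ consist of the vectors $(f(a_1),\ldots,f(a_K))$ with $\deg f<d$, and let $\bG$ map such a vector to $f(a_0)$. Then $\tau=K-d+1\ge2$ is the minimum weight of $\ker\bF$, so $\bF$ has no zero column. It suffices to reach the rate $1/d$ for every user. We take $\bU$ to be the evaluation vector of a random $f$.

First let $q=s^d$ for a prime power $s\ge K$. Choose $a_1,\ldots,a_K\in\FF_s$, and $a_0$ of degree $d$ over $\FF_s$. Give $f$ independent uniform coefficients in $\FF_s$. Then $H(U_k)=1/d$ and $H(\bG\bU)=1$.

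Next let $q=p$ be large, $b=\lfloor p^{1/d}\rfloor$, $a_0=b$, and $a_k=k$ for $k\in[K]$. Give $f$ independent uniform coefficients in $\{0,\ldots,b-1\}$. Uniqueness of base-$b$ expansions gives $H(\bG\bU)=d\log b$, while $H(U_k)\le\log(bdK^d)$. The resulting bound on each rate tends to $1/d$ as $p\to\infty$.

For a linear scheme, the mask set of Appendix~\ref{app:cap} is a subspace, so $u$ can be chosen linear. Its $k$th row is then $DP(a_k)$, where $P$ is an $L\times L$ matrix polynomial of degree less than $d$ with $P(a_0)=\mathbf{I}$ and $\rank P(a_k)\le L_k$. The nonzero polynomial $\det P$ has degree at most $(d-1)L$ and vanishes at $a_k$ to order at least $L-L_k$. Hence $\sum_kL_k\ge\tau L$.

\textit{Part (b).} By \cite{Ran}, for some $c>0$ there are binary linear codes of unbounded length $K$ and dimension $n\ge cK$ whose squares have minimum distance at least $cK$. Here the square is the span of the coordinatewise products of two codewords. Let $\ker\bF$ be this square, so that $\tau\ge cK$ and, for large $K$, $\bF$ has no zero column.

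Let $\mathbf{c}_1,\ldots,\mathbf{c}_K$ be the columns of a systematic generator matrix, and let $\bG$ be the indicator of the systematic positions. For uniform $S\in\FF_2^{1\times n}$, put $U_k=(S\mathbf{c}_k)\mathbf{c}_k^T$. Each column of $\bU$ is a product of two codewords, $\bG\bU=S$, and $H(U_k)\le1$. Thus $\sigma^*\le K/n\le1/c$, and the ratio is at least $c^2K$.

\subsection{Proof of Theorem~\ref{thm:undec}}\label{app:undec}
We reduce a word problem to rank constraints on matrices, and then to key rates.

\textit{Step 1: From words to equations.} There is a finitely presented solvable, hence sofic, group $\Lambda$ with undecidable word problem \cite{Khar}, \cite[Theorem 2.12]{KY}. Given a word $w$, form an algebra $\mathcal{A}_w$ by adjoining to $\FF_p[\Lambda]$ four noncommuting generators subject to
\begin{align}
\alpha_1(w-1)\beta_1+\alpha_2(w-1)\beta_2=1.\label{eq:w}
\end{align}
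By naming intermediate products, we can present $\mathcal{A}_w$ by finitely many generators, including $1$, and finitely many equations $ab=c$. Here $a,b,c$ belong to a finite set $\mathcal{E}$ of $\FF_p$-linear combinations of generators, which contains the generators. A linear relation $a=c$ is written as $1a=c$. We include $1a=a$ and $a1=a$ for all $a\in\mathcal{E}$.

If $w=1$ in $\Lambda$, then $\mathcal{A}_w=0$. If $w\ne1$, soficity gives permutation matrices of orders $n\to\infty$ for which each relator moves $o(n)$ points and $w$ fixes $o(n)$ points. Counting cycles gives $\rank(w-\mathbf{I})\ge n/2-o(n)$, so (\ref{eq:w}) can be solved up to rank $o(n)$. We obtain matrices over $\FF_p$ with $1\mapsto\mathbf{I}$ and $\rank(ab-c)=o(n)$ for every equation.

\textit{Step 2: From equations to ranks.} Introduce variables $e_1,e_2,e_3$, and $\xi^{ij}_a$ for each generator $a$ and distinct $i,j\in[3]$. Extend $\xi^{ij}_a$ linearly in $a$, and put $d=e_1+e_2+e_3$. For every ordering $(i,j,k)$ of $[3]$ and every $a\in\mathcal{E}$, list the triples
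\begin{align}
(e_i,\ e_j,\ e_k),\qquad(e_i-\xi^{ij}_a,\ e_j+\xi^{ij}_a,\ e_k).\label{eq:t0}
\end{align}
For every ordering and every equation $ab=c$, write $x=\xi^{ij}_a$, $y=\xi^{jk}_b$, $z=\xi^{ik}_c$, and also list
\begin{align}
&(e_i+x+z,\ e_j-x,\ e_k-z),\label{eq:t1}\\
&(e_i-z,\ e_j-y,\ e_k+y+z),\label{eq:t2}\\
&(e_i-x,\ e_j+x+y+z,\ e_k-y-z),\label{eq:t3}\\
&(e_i-x-z,\ e_j+x+y+z,\ e_k-y).\label{eq:t4}
\end{align}
Each triple sums to $d$, and the entries together span all the variables. Let $\mathcal{L}$ consist of these entries and the form $\ell_0=e_1+e_2+\xi^{12}_1+\xi^{21}_1$. Call $\mathcal{L}$ \textit{realizable} if, for every $\epsilon>0$, the variables can be replaced by square matrices over $\FF_p$, of some order $m$, with $d=\mathbf{I}$ and $\rank\ell\le(\frac13+\epsilon)m$ for all $\ell\in\mathcal{L}$.

\begin{claim}\label{cl:real}
$\mathcal{L}$ is realizable if and only if $w\ne1$.
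\end{claim}
\begin{proof}
Suppose $w\ne1$. Use $3\times3$ block matrices built from Step 1. Let $e_i$ have $\mathbf{I}$ in block $(i,i)$, and let $\xi^{ij}_a$ have $a$ in block $(i,j)$, with zeros elsewhere. The form $\ell_0$ has rank $n$, and $e_j+x+y+z$ has rank $n+\rank(c-ab)$. Every other form occupies one block row or one block column. So $\mathcal{L}$ is realizable.

Conversely, take realizations with $\epsilon\to0$. Work in the ring of matrix sequences modulo those whose rank divided by $m$ tends to $0$. In this ring, each triple consists of orthogonal idempotents. To see this, take rank factorizations $P_hQ_h$, $h\in[3]$, of its entries. Then $P=[P_1\ P_2\ P_3]$ and $Q=[Q_1;Q_2;Q_3]$ satisfy $PQ=\mathbf{I}$. So $QP$ is an idempotent of rank $m$ and order at most $(1+3\epsilon)m$, and its off-diagonal blocks have rank at most $3\epsilon m$. Distinct entries therefore have product zero in the ring, and they sum to $1$.

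By (\ref{eq:t0}), $e_k$ annihilates $\xi^{ij}_a$ on both sides. The last two entries of (\ref{eq:t1}) then give $xz=zx=0$, and the first two of (\ref{eq:t2}) give $yz=zy=0$. Multiplying the outer entries of (\ref{eq:t3}) and of (\ref{eq:t4}) in both orders gives
\begin{align}
e_iz=xy=ze_k,\qquad ze_i=yx=e_kz.
\end{align}
Put $s^{ij}_a=e_i\xi^{ij}_ae_j$ and $t^{ij}_a=e_j\xi^{ij}_ae_i$. For every equation $ab=c$, it follows that
\begin{align*}
\xi^{ik}_c=s^{ik}_c+t^{ik}_c,\quad s^{ik}_c=s^{ij}_as^{jk}_b,\quad t^{ik}_c=t^{jk}_bt^{ij}_a.
\end{align*}
Define $\phi(a)=s^{12}_as^{21}_1$, which also equals $s^{12}_as^{23}_1s^{31}_1=s^{13}_as^{31}_1$. The map $\phi$ is linear, and for every equation,
\begin{align*}
\phi(a)\phi(b)=s^{12}_as^{21}_1s^{13}_bs^{31}_1=s^{12}_as^{23}_bs^{31}_1=\phi(c).
\end{align*}
So $\phi$ extends to a homomorphism from $\mathcal{A}_w$ onto a ring with identity $\phi(1)$.

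If $w=1$, then $\phi(1)=0$, and $s^{13}_1=\phi(1)s^{13}_1=0$. By symmetry, every $s^{ij}_1$ vanishes. The same argument in the opposite ring shows that every $t^{ij}_1$ vanishes. Hence $1=\ell_0+e_3$. This is impossible, since $\rank(\ell_0+e_3)\le(\frac23+2\epsilon)m$.
\end{proof}

\textit{Step 3: From ranks to key rates.} Take two copies $v,v'$ of the vector of variables, with values in $\FF_q$. Let $\ker\bF$ be the image of the injective map
\begin{align}
(v,v')\mapsto\big(\ell(v),\ \ell(v'),\ \ell(v+v')\big)_{\ell\in\mathcal{L}},
\end{align}
and let $\bG$ act on this image as $(d(v),d(v'))$. Each coordinate occurs in a linear relation, so $\bF$ has no zero column. This is an instance with $N=2$ and $K=3|\mathcal{L}|$, computable from $w$. By Claim~\ref{cl:real}, the next claim completes the proof.

\begin{claim}
$(\frac13,\ldots,\frac13)\in\Rs$ if and only if $\mathcal{L}$ is realizable.
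\end{claim}
\begin{proof}
Given a realization, let $D,D'$ range over $\FF_q^{1\times m}$. Replace each variable of $v$ by $D$ times its matrix, and each variable of $v'$ by $D'$ times its matrix. This gives a mask set of length $m$ satisfying (\ref{eq:mask}).

For the other direction, we must extract matrices from a possibly nonlinear scheme. Let $\dist[A;B]=H(\tilde A-\tilde B)-\frac12H(A)-\frac12H(B)$, with independent copies $\tilde A,\tilde B$, be the Ruzsa distance. It does not increase under homomorphisms, and $|H(A)-H(B)|\le2\dist[A;B]$ \cite{GGMT1}. We use two theorems.
\begin{itemize}
\item Entropic Balog--Szemer\'edi--Gowers \cite[Lemma A.2]{GGMT1}: if $Y=A+B$, the mean over $y$ of $\dist[(A|Y=y);(B|Y=y)]$ is at most $3I(A;B)+2H(Y)-H(A)-H(B)$.
\item Polynomial Freiman--Ruzsa \cite[Theorem 1.3]{GGMT2}: in a finite $\FF_p$-vector space, some subspace $\mathcal{H}$ has $\dist[A;\mathrm{Unif}(\mathcal{H})]\le O(p^3)\dist[A;B]$.
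\end{itemize}

Take a mask set satisfying (\ref{eq:mask}) with all $R_k=\frac13$. Let $A,B$ be the values of $v,v'$ at the random mask of Lemma~\ref{lem:scheme}, and let $Y=A+B$. Implied constants below depend only on $\mathcal{L}$ and $q$.

For $C\in\{A,B,Y\}$, the row $d(C)$ is uniform on $\FF_q^L$. The entries of any triple, evaluated at $C$, determine $d(C)$ and have joint entropy at most $(1+3\epsilon)L$. Their entropy given $d(C)$ is therefore at most $3\epsilon L$. As the triples span all variables, $L\le H(C)\le L+O(\epsilon L)$. Since $H(A,B)=H(A,Y)=2L$, both $I(A;B)$ and $I(A;Y)$ are $O(\epsilon L)$.

Hence the two nonnegative quantities $\dist[(A|Y=y);(B|Y=y)]$ and $L-H(d(A)|Y=y)$ have mean $O(\epsilon L)$. Fix $y$ for which both are $O(\epsilon L)$. The second theorem gives an $\FF_p$-subspace $\mathcal{H}$ such that, for every homomorphism $\pi$,
\begin{align}
\big|H(\pi(A)|Y=y)-\log|\pi(\mathcal{H})|\big|=O(\epsilon L).
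\end{align}
Identify $\FF_q^L$ with $\FF_p^m$. Then $d(\mathcal{H})$ has codimension $O(\epsilon m)$, and (\ref{eq:mask}) gives $\dim\ell(\mathcal{H})\le(\frac13+O(\epsilon))m$ for all $\ell\in\mathcal{L}$. Choose an $\FF_p$-linear right inverse of $d$ that maps $d(\mathcal{H})$ into $\mathcal{H}$. Its components are $m\times m$ matrices with $d=\mathbf{I}$ and
\begin{align*}
\rank\ell\le\dim\ell(\mathcal{H})+\operatorname{codim}d(\mathcal{H})\le(\tfrac13+O(\epsilon))m.
\end{align*}
Thus $\mathcal{L}$ is realizable.
\end{proof}

\end{document}
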